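\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ud}{\,\mathrm{d}}

\title{A short proof of the complexity bounds for contraction methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Xu stated that a contraction method encloses all global minimizers of a contractible problem at a linear rate, with logarithmic or polynomial cost according to the category of the problem. We give one elementary proof for both categories. First, the contraction sets are trapped between two sublevel sets. Then an accurate Gaussian model is obtained cell by cell, from Cramer's rule, Taylor's formula and a least squares comparison. Finally, we show that the original statement cannot be proved verbatim: its thresholds are off by one step, its interpolant can violate the required error bound, and its logarithmic bound needs a counting hypothesis that the original proof uses tacitly. With these corrections we obtain the stated rate and numbers of evaluations, and two of the original assumptions become unnecessary.
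\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^n$ be the closure of a nonempty open set of diameter at most $1$, so that its Lebesgue measure satisfies $0<\mu(\Omega)\leqslant1$. We study the problem
\begin{equation*}
\min_{x\in\Omega}f(x)
\end{equation*}
for a continuous objective that is expensive to evaluate. Write $f^*$ for the minimum and $X^*$ for the set of minimizers. A \emph{contraction method} keeps a compact set $D^{(k)}\supseteq X^*$, fits a model to values of $f$ taken in that set, and discards the points where the model exceeds a threshold.

The main result of \citet[Theorems 3 and 4]{LX} bounds the cost of reaching $\max_{D^{(K)}}f-f^*<\epsilon$. Its hypotheses compare the decay of the Fourier transform of $f$ with the decay of the percentiles of $f-f^*$. We give a short proof of this result after making three corrections.
\begin{enumerate}
\item[(C1)] The percentile thresholds start at the median of $f$ instead of its maximum.
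\item[(C2)] The original model is one interpolant with narrow Gaussians on a quasi-uniform set. We use wide Gaussians and interpolate separately on each Voronoi cell of that set, at a bounded number of points per cell. These points lie in $D^{(k)}$ but need not be quasi-uniform.
\item[(C3)] The original proof takes the size of a quasi-uniform set to be its nominal density times $\mu(D^{(k)})$. This fails for thin sets. For the logarithmic bound, and only there, we make it a hypothesis, up to a constant factor.
\end{enumerate}
Each correction answers a counterexample in Section~\ref{s5}. The theorem proved here is therefore the corrected one, the printed one being false. We do not treat the probabilistic statements of Luo and Xu about their practical algorithm.

\subsection{Related Work}

\textbf{Contraction methods.} The only earlier argument we know for these bounds is the original one. It truncates $\hat f$, passes to a bandlimited interpolant by a theorem of \citet{NW}, estimates the norm of that interpolant in a Gaussian Hilbert space, and applies a sampling inequality of \citet{RZ}. We use neither of these theorems. We keep the framework of Luo and Xu, their geometric estimate of the Fourier tails, and their idea of balancing a growing density against a shrinking volume. Lemma~\ref{lem:trap} condenses their convergence argument.

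\medskip\noindent
\textbf{Branch and bound.} Bounding the cost of a search by packing numbers of near-optimal sets goes back at least to \citet{P}; see also \citet{M}. Closest to our scheme is \citet{BCG}, who reduce level set approximation to local approximation on cubes, with a fixed number of queries per cube. They also prove lower bounds by the classical bump function argument that we adapt in Section~\ref{s5}. For noisy optimization, \citet{WBS} assume that covering numbers of sublevel sets are controlled by their volumes, which is the analogue of (C3).

\medskip\noindent
\textbf{Fekete points.} It is classical that nodes maximizing a Vandermonde determinant have Lagrange polynomials bounded by one; see \citet{BDSV}, and \citet{KST} for kernels. Such nodes are used on compact subsets of cubes, for optimization with exact feedback, in Appendix~G of a recent preprint \citep{UCB}.

\medskip\noindent
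\textbf{Flat kernels.} Gaussian interpolants tend to polynomial ones as the kernel widens \citep{DF,S}. Our proof of the case we need, Lemma~\ref{lem:flat}, is the comparison argument of \citet{KS} written in coordinates. The saturation of approximation by Gaussians whose width is proportional to the spacing, which underlies (C2), is also well known \citep{MS}.

\subsection{Contributions}

The tools just listed are not new. What we add is the following.
\begin{enumerate}
\item We prove both complexity bounds by one self-contained argument (Theorem~\ref{thm:main}). It needs neither the $L_2$ frequency condition nor the critical regularity condition of Luo and Xu. The cost of fitting the models is linear, rather than cubic, in the number of samples.
\item We determine when the number of samples per contraction stays bounded (Proposition~\ref{prop:cover}).
\item We disprove the uncorrected statement (Proposition~\ref{prop:false}). We also show that no deterministic method attains the logarithmic bound under the original assumptions alone (Proposition~\ref{prop:lower}).
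\end{enumerate}

\subsection{Paper Organization}

Section~\ref{s2} sets up the method, and Section~\ref{s3} contains the assumptions and two interpolation lemmas. The theorem is proved in Section~\ref{s4}. Section~\ref{s5}, on which the proof does not depend, justifies the corrections. Section~\ref{s6} concludes.

\section{Framework of contraction methods}\label{s2}

We write $|x|$ for the Euclidean norm and $\|g\|_S=\sup_S|g|$. The fill distance and separation distance of a finite set $\chi\subseteq D$ are
\begin{equation*}
h_{D,\chi}=\sup_{x\in D}\min_{z\in\chi}|x-z|,\qquad
q_\chi=\tfrac12\min\{|z-z'|:z,z'\in\chi,\ z\neq z'\},
\end{equation*}
with $q_\chi=\infty$ for a single point. Let $M^{(k)}$ be the least $u$ such that $\mu\{x\in\Omega:f(x)\leqslant u\}\geqslant2^{-k}\mu(\Omega)$, and put
\begin{equation*}
m_k=M^{(k)}-f^*,\qquad E(\delta)=\{x\in\Omega:f(x)-f^*\leqslant\delta\}.
\end{equation*}
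Then $m_0=\max_\Omega f-f^*$, the sequence $m_k$ is nonincreasing, and
\begin{equation}\label{eq:quantile}
\mu(E(\delta))\leqslant2^{-k}\quad\text{whenever }\delta<m_k.
\end{equation}

\subsection{Method}

\begin{defn}\label{def:D}
Fix $\omega\in(0,1]$ and let $D^{(0)}=\Omega$. Given a model $\mathcal{A}^{(k)}f$ on $D^{(k)}$, set
\begin{equation*}
D^{(k+1)}=\big\{x\in D^{(k)}:\mathcal{A}^{(k)}f(x)\leqslant M^{(k+1)}\big\}.
\end{equation*}
The error bound condition at step $k$ is
\begin{equation}\label{eq:EB}
\|\mathcal{A}^{(k)}f-f\|_{D^{(k)}}\leqslant\omega m_{k+1}.
\end{equation}
\end{defn}

We measure cost as in Theorems 3 and 4 of Luo and Xu. The percentiles are given, and \emph{time} means the number of exact arithmetic operations spent fitting the models. The choice of nodes and kernel parameters is not charged.

\subsection{Convergence}

\begin{lem}\label{lem:trap}
If \eqref{eq:EB} holds at steps $0,\dots,k-1$, then
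\begin{equation*}
X^*\subseteq E\big((1-\omega)m_k\big)\subseteq D^{(k)}\subseteq E\big((1+\omega)m_k\big).
\end{equation*}
\end{lem}
\begin{proof}
This holds for $k=0$, as $E(m_0)=\Omega$. For $x\in D^{(k)}$, condition \eqref{eq:EB} gives
\begin{equation*}
f(x)-f^*\leqslant(1-\omega)m_{k+1}\ \Longrightarrow\ x\in D^{(k+1)}\ \Longrightarrow\ f(x)-f^*\leqslant(1+\omega)m_{k+1}.
\end{equation*}
Since $m_{k+1}\leqslant m_k$, the claim follows by induction.
\end{proof}

\section{Assumptions and lemmas}\label{s3}

\subsection{Low-frequency dominant and tempered functions}

Given $\rho,p>0$, put $\theta=p/(1+p)$ and $R_j=2^{j/n}\rho$. Let $e_t(x)=e^{2\pi\mathrm{i}t\cdot x}$ and $\hat f(t)=\int f(x)e_{-t}(x)\ud x$.

\begin{assum}[Hierarchical low-frequency dominance]\label{a1}
The function $f$ is continuous and integrable on $\mathbb{R}^n$, and for all $j\geqslant1$,
\begin{equation*}
\int_{|t|>R_{j-1}}|\hat f(t)|\ud t<(1+p)\int_{R_{j-1}<|t|\leqslant R_j}|\hat f(t)|\ud t.
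\end{equation*}
\end{assum}

As $\hat f$ is bounded, the right side is finite. Hence $B:=\|\hat f\|_{L_1}<\infty$, $f=\int\hat f(t)e_t\ud t$ and $|f|\leqslant B$. With $T_j=\int_{|t|>R_j}|\hat f|$, the inequality reads $T_{j-1}<(1+p)(T_{j-1}-T_j)$, that is, $T_j<\theta T_{j-1}$. Thus
\begin{equation}\label{eq:tail}
T_j\leqslant\theta^jB\qquad(j\geqslant0).
\end{equation}

\begin{assum}[Temperedness]\label{a2}
There are $q>0$ and an integer $l\geqslant1$ such that
\begin{equation*}
\theta^lm_k<m_{k+1}<\frac{m_k}{1+q}\qquad(k\geqslant0).
\end{equation*}
\end{assum}

\begin{rem}\label{rem:cat}
Both categories of Luo and Xu satisfy these assumptions. They call a problem \emph{logarithmic time contractible} if the assumptions hold with $l=1$, the tails $(\int_{|t|>R_j}|\hat f|^2)^{1/2}$ also have successive ratios below $\theta$, and the critical points of $f$ in $\Omega$ form a null set. Their \emph{polynomial time contractible} problems satisfy Assumption~\ref{a1} and $\frac{q}{1+q}m_k<m_{k+1}<\frac{1}{1+q}m_k$. For these we take, as they do, the least $l$ with $\theta^l\leqslant q/(1+q)$.
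\end{rem}

\subsection{Polynomial interpolation on a cell}

Fix
\begin{equation*}
d=\lceil n\log_2(2/\theta)\rceil,\qquad L=\binom{n+d-1}{n},
\end{equation*}
so that $2^{-d/n}\leqslant\theta/2$. Let $S$ be any nonempty compact set. The real polynomials of degree less than $d$, restricted to $S$, form a space $V$ of dimension $\nu\leqslant L$. Take a basis $\varphi_1,\dots,\varphi_\nu$ of $V$ and choose \emph{Fekete points} $y_1,\dots,y_\nu\in S$, that is, points maximizing $|\det(\varphi_{i'}(y_i))|$. The maximum is positive by linear independence.

By Cramer's rule, the Lagrange polynomial $P_i\in V$ of the node $y_i$ has as its value at $x$ the determinant with $y_i$ replaced by $x$, divided by the original determinant. So $\|P_i\|_S\leqslant1$. The operator $Jg=\sum_ig(y_i)P_i$ reproduces on $S$ every real or complex polynomial $Q$ of degree less than $d$, whence
\begin{equation}\label{eq:leb}
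\|g-Jg\|_S\leqslant(L+1)\|g-Q\|_S.
\end{equation}
The constant does not depend on the shape of $S$. This is why we need no regularity of the contraction sets.

\begin{lem}\label{lem:poly}
Under Assumption~\ref{a1}, if $j\geqslant1$ and $S$ lies in a closed ball of radius $1/(2\pi R_j)$, then
\begin{equation*}
\|f-Jf\|_S\leqslant2(L+1)\theta^{j-1}B.
\end{equation*}
\end{lem}
\begin{proof}
Apply \eqref{eq:leb} to $g=e_t$, with $Q$ either zero or the Taylor polynomial of $e_t$ of degree $d-1$ at the centre $z$ of the ball. The Taylor remainder is at most $|2\pi t\cdot(x-z)|^d\leqslant(|t|/R_j)^d$. Fourier inversion then gives
\begin{equation*}
\|f-Jf\|_S\leqslant(L+1)\int|\hat f(t)|\min\{1,|t|/R_j\}^d\ud t.
\end{equation*}
Cut $\mathbb{R}^n$ at the radii $R_0,\dots,R_{j-1}$ into regions numbered $i=0,\dots,j$ outwards. On region $i$ the weight is at most $2^{-(j-i)d/n}\leqslant(\theta/2)^{j-i}$, and the integral of $|\hat f|$ is at most $\theta^{i-1}B$ by \eqref{eq:tail} (trivially so for $i=0$). The whole integral is therefore at most $\theta^{j-1}B\sum_{i=0}^j2^{i-j}\leqslant2\theta^{j-1}B$.
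\end{proof}

\subsection{Kernel-based interpolation on a cell}

For $\sigma>0$, the interpolant of $f$ at the same nodes from the span of the Gaussians $e^{-\sigma^2|x-y_i|^2}$ is $\mathcal{I}_{S,\sigma}f(x)=\sum_ia_i(x)f(y_i)$. Its weights solve the positive definite system
\begin{equation}\label{eq:gauss}
\sum_ia_i(x)e^{-\sigma^2|y_i-y_{i'}|^2}=e^{-\sigma^2|x-y_{i'}|^2}\qquad(1\leqslant i'\leqslant\nu).
\end{equation}

\begin{lem}\label{lem:flat}
As $\sigma\to0$, each $a_i$ tends to $P_i$ uniformly on $S$.
\end{lem}
\begin{proof}
Fix $x\in S$ and put $v_i=a_i(x)e^{\sigma^2(|x|^2-|y_i|^2)}$. Then \eqref{eq:gauss} becomes $\sum_iv_ie^{2\sigma^2y_i\cdot y_{i'}}=e^{2\sigma^2x\cdot y_{i'}}$. Expanding the exponentials shows that these are the normal equations for minimizing
\begin{equation*}
F(w)=\sum_{\gamma\in\mathbb{N}_0^n}\frac{(2\sigma^2)^{|\gamma|}}{\gamma!}\Big(x^\gamma-\sum_iw_iy_i^\gamma\Big)^2,\qquad|\gamma|=\gamma_1+\dots+\gamma_n.
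\end{equation*}
At $w_i=P_i(x)$ the terms with $|\gamma|<d$ vanish. So $F(v)\leqslant F(w)=\mathcal{O}(\sigma^{2d})$, uniformly in $x\in S$. Looking at one term of $F(v)$ at a time, we get $x^\gamma-\sum_iv_iy_i^\gamma=\mathcal{O}(\sigma)$ for $|\gamma|<d$. Each $P_{i'}$ is a fixed combination of these monomials, so $P_{i'}(x)-v_{i'}=\mathcal{O}(\sigma)$. Finally, the factor relating $v_{i'}$ to $a_{i'}(x)$ tends uniformly to $1$.
\end{proof}

\section{Logarithmic and polynomial time contractible problems}\label{s4}

\begin{defn}[Cellwise Gaussian model]\label{def:model}
For a compact set $D$ and a finite set $\chi\subseteq D$, the cell of $z\in\chi$ is the compact set $S_z=\{x\in D:|x-z|\leqslant|x-z'|\text{ for all }z'\in\chi\}$. The model equals $\mathcal{I}_{S_z,\sigma}f$ on $S_z$. Where cells overlap it takes the least of their values.
\end{defn}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a1} and \ref{a2} hold. Fix $\tau',\tau''>0$, $\omega\in(0,1]$ with $\omega<q$, and an integer $s\geqslant1$ with $9\theta^sB<\omega m_0$. Put
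\begin{equation*}
\lambda=\frac{1+\omega}{1+q},\qquad N=\lceil2^s\rho^n/\pi^n\rceil,\qquad\Delta_k=C2^{kl+s}\rho^n/\pi^n,
\end{equation*}
where $C$ is large enough in terms of $n,p,l,\tau''$ alone. In Definition~\ref{def:D}, take any sets $\chi^{(k)}\subseteq D^{(k)}$ with
\begin{equation}\label{eq:net}
q_{\chi^{(k)}}\geqslant\tau'\Delta_k^{-1/n},\qquad h_{D^{(k)},\chi^{(k)}}\leqslant\tau''\Delta_k^{-1/n},
\end{equation}
and let $\mathcal{A}^{(k)}f$ be the cellwise Gaussian model with a sufficiently small parameter $\sigma_k>0$. Then \eqref{eq:EB} holds at every step, the sets $D^{(k)}$ are compact and decrease to $X^*$, and
\begin{equation}\label{eq:rate}
\max_{x\in D^{(k)}}[f(x)-f^*]<\lambda^k\max_{x\in\Omega}[f(x)-f^*]\qquad(k\geqslant1).
\end{equation}
The number of evaluations and the time needed to bring the left side below $\epsilon$ are, as $\epsilon\to0$, both
\begin{enumerate}
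\item[(a)] $\mathcal{O}\big(N\,2^{l\log_\lambda\epsilon}\big)$ in all cases;
\item[(b)] $\mathcal{O}\big(N\log_\lambda\epsilon\big)$ if $l=1$ and there is a constant $\kappa$ with
\begin{equation}\label{eq:count}
\#\chi^{(k)}\leqslant\kappa\,\Delta_k\,\mu(D^{(k)})\qquad(k\geqslant0).
\end{equation}
\end{enumerate}
The implied constants depend only on $n,p,q,l,\omega,\tau',C,m_0$ and, in (b), $\kappa$.
\end{thm}

\begin{rem}
The integer $s$ of Luo and Xu is admissible, since they define it with $\max(B,\|\hat f\|_{L_2})$ in place of $B$. Their spacing is \eqref{eq:net} with equalities, and their proof uses \eqref{eq:count} as an equality with $\kappa=1$. Sets satisfying \eqref{eq:net} always exist if $2\tau'\leqslant\tau''$: extend the surviving points of $\chi^{(k-1)}$ to a maximal $2\tau'\Delta_k^{-1/n}$-separated subset of $D^{(k)}$.
\end{rem}

\begin{proof}
\emph{Accuracy.} Choose an integer $b\geqslant1$ with $(2L+3)\theta^{b-1}\leqslant3\theta^l$, and let $C\geqslant2^b(2\pi^2\tau'')^n$. Suppose that $D^{(k)}$ is nonempty and compact, and set $j=kl+s+b$. Each cell lies in a ball of radius $\tau''\Delta_k^{-1/n}$, and
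\begin{equation*}
2\pi R_j\,\tau''\Delta_k^{-1/n}=2\pi^2\tau''(2^b/C)^{1/n}\leqslant1,
\end{equation*}
so Lemma~\ref{lem:poly} applies to it. By Lemma~\ref{lem:flat}, for all small $\sigma_k$ we have $\sum_i|a_i-P_i|\leqslant\theta^{j-1}$ on each of the finitely many cells. This requirement does not involve the values of $f$. Since $|f|\leqslant B$,
\begin{equation}\label{eq:third}
\|\mathcal{A}^{(k)}f-f\|_{D^{(k)}}\leqslant(2L+3)\theta^{j-1}B\leqslant3\theta^{(k+1)l+s}B<\tfrac{\omega}{3}\theta^{(k+1)l}m_0<\tfrac{\omega}{3}m_{k+1}.
\end{equation}
The set $D^{(k+1)}$ is a finite union of compact sets, one for each cell, and contains $X^*$ by Lemma~\ref{lem:trap}. By induction, \eqref{eq:EB} holds at every step.

\emph{Convergence.} For $k\geqslant1$, Assumption~\ref{a2} gives $(1+\omega)m_k<\lambda m_{k-1}\leqslant\lambda^km_0$. With Lemma~\ref{lem:trap}, this proves \eqref{eq:rate} and $\bigcap_kD^{(k)}=X^*$. So $K=\log_\lambda\epsilon+\mathcal{O}(1)$ contractions suffice. Since $(1+\omega)m_k<m_{k-1}$, Lemma~\ref{lem:trap} and \eqref{eq:quantile} also give $\mu(D^{(k)})\leqslant2^{1-k}$, which is trivially true for $k=0$ as well.

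\emph{Cost.} A cell requires at most $L$ evaluations and one linear system of order at most $L$. Both costs are thus $\mathcal{O}(\sum_{k<K}\#\chi^{(k)})$. The open balls of radius $\delta=\tau'\Delta_k^{-1/n}$ about the points of $\chi^{(k)}$ are disjoint and lie in a ball of radius $1+\delta$. Hence $\#\chi^{(k)}\leqslant(1+1/\delta)^n=\mathcal{O}(2^{kl}N)$, and summing proves (a). In case (b), $\#\chi^{(k)}\leqslant\kappa\Delta_k2^{1-k}\leqslant2\kappa CN$, and the sum is $\mathcal{O}(NK)$.
\end{proof}

\begin{rem}[Other models]
The convergence step and the bounds on $\#\chi^{(k)}$ use nothing about the model except \eqref{eq:EB}. If one reads the original theorems as \emph{assuming} the error bound for their global interpolant, these steps prove them, subject only to (C1) and (C3). Direct elimination then gives their times $\mathcal{O}(N^3\log_\lambda\epsilon)$ and $\mathcal{O}(N^38^{l\log_\lambda\epsilon})$. If Gaussians are not wanted at all, one can use $Jf$ on each cell and omit Lemma~\ref{lem:flat}.
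\end{rem}

\begin{rem}[Other conventions]
With the original threshold $M^{(k)}$ at step $k$, the same proof gives $D^{(k+1)}\subseteq E((1+\omega)m_k)$, so all conclusions hold with a delay of one step. Luo and Xu also state a version of \eqref{eq:EB} with the best sampled value in place of $f^*$. One more evaluation, at a minimizer $x_k$ of the model, secures it. Indeed, \eqref{eq:third} gives $f(x_k)-f^*\leqslant\frac23m_{k+1}$, so the model error is at most $\omega(M^{(k+1)}-f(x_k))$.
\end{rem}

\section{Necessity of the corrections}\label{s5}

\subsection{Bounded sample sizes}

Hypothesis \eqref{eq:count} served only to bound $\#\chi^{(k)}$ independently of $k$. Whether such a bound holds depends on the problem and not on the model.

\begin{prop}\label{prop:cover}
Let Assumption~\ref{a2} hold with $l=1$, and let $\omega<\min(1,q)$. Consider any models and sets satisfying \eqref{eq:EB} and \eqref{eq:net}. Then $\#\chi^{(k)}$ is bounded if and only if $E(m_k)$ can be covered by a number of balls of radius $2^{-k/n}$ that is bounded in $k$.
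\end{prop}
\begin{proof}
Choose $k_0$ with $(1+q)^{-k_0}\leqslant1-\omega$. By Lemma~\ref{lem:trap}, $E(m_{k+k_0})\subseteq D^{(k)}\subseteq E(m_{k-1})$ for $k\geqslant1$. By \eqref{eq:net}, the first set is covered by $\#\chi^{(k)}$ balls of radius $\mathcal{O}(2^{-k/n})$, hence by $\mathcal{O}(\#\chi^{(k)})$ balls of radius $2^{-(k+k_0)/n}$. Conversely, by \eqref{eq:net} each ball of radius $2^{-(k-1)/n}$ in a cover of the last set contains $\mathcal{O}(1)$ points of $\chi^{(k)}$.
\end{proof}

So our construction has logarithmic cost on every problem for which the bounded sample sizes asserted by Luo and Xu are possible. For instance, suppose in addition that $\Omega$ is convex, $X^*$ is finite, and $f-f^*$ is comparable to $\operatorname{dist}(\cdot,X^*)^\beta$ for some $\beta>0$. For $x^*\in X^*$, the subset $x^*+2^{-k/n}(\Omega-x^*)$ of $\Omega$ shows that $m_k=\mathcal{O}(2^{-k\beta/n})$. Then $E(m_k)$ lies within distance $\mathcal{O}(2^{-k/n})$ of $X^*$, and the covering condition holds.

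\subsection{A counterexample}

For the rest of this section let
\begin{equation*}
n=2,\qquad\Omega=\{|x|\leqslant\tfrac12\},\qquad g(x)=(1+|x|)e^{-|x|},\qquad(\rho,p,q)=(1,\tfrac35,\tfrac12),
\end{equation*}
so that $\theta=3/8$. On $\Omega$ we have $0.9<g\leqslant1$. The only critical point is the origin, and the minimizers form the boundary circle.

We check the remaining conditions of Remark~\ref{rem:cat}. With $W(R)=1+4\pi^2R^2$ we have $\hat g(t)=6\pi W(|t|)^{-5/2}$, and therefore
\begin{equation}\label{eq:gtail}
\int_{|t|>R}|\hat g|=W(R)^{-3/2},\qquad\Big(\int_{|t|>R}|\hat g|^2\Big)^{1/2}=\tfrac32\sqrt\pi\,W(R)^{-2}.
\end{equation}
For $R\geqslant1$, $W(R)/W(\sqrt2R)<0.51$. Both tails thus have successive ratios below $0.51^{3/2}<0.365<\theta$. Next, $|x|^2$ is uniform on $[0,\frac14]$ when $x$ is uniform on $\Omega$. The $\alpha$-quantile of $g-g^*$ is therefore
\begin{equation*}
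G(\alpha)=\int_{(1-\alpha)/4}^{1/4}\tfrac12e^{-\sqrt v}\ud v,
\end{equation*}
and $m_k=G(2^{-k})$. The integrand decreases and varies by a factor of at most $\sqrt e$, so
\begin{equation}\label{eq:gratio}
\theta<\frac1{1+\sqrt e}\leqslant\frac{m_{k+1}}{m_k}\leqslant\frac12<\frac1{1+q}.
\end{equation}
Hence $g$ is logarithmic time contractible in the original sense.

\begin{prop}\label{prop:false}
For this problem the following hold.
\begin{enumerate}
\item[(i)] If $\omega\leqslant1/5$, the first threshold is $M^{(0)}$, and the first model has error at most $\omega m_0$, then \eqref{eq:rate} fails at $k=1$.
\item[(ii)] Let $D\subseteq\Omega$ be compact and let $\chi\subseteq D$ satisfy $h_{D,\chi}=2q_\chi=h$, which is the original spacing with $\tau'=\frac12$, $\tau''=1$. For every $\sigma$ in the original range $\sigma\geqslant48(\pi/18)^{1/3}/h$, the global Gaussian interpolant of $g$ on $\chi$ has error greater than $m_0$ on $D$.
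\item[(iii)] Any sets $D^{(k)}\supseteq X^*$ and $\chi^{(k)}$ satisfying \eqref{eq:net} have $\#\chi^{(k)}\geqslant c\,2^{k/2}$ for some $c>0$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) A point with $g-g^*=(1-\omega)m_0$ survives the first step, and $1-\omega\geqslant\lambda$.

(ii) Here $\sigma h>26$. By comparing areas, at most $(2i+3)^2$ nodes lie within distance $(i+1)h$ of any point $x$. Hence
\begin{equation*}
\sum_{z\in\chi,\ |x-z|\geqslant h}e^{-\sigma^2|x-z|^2}\leqslant\sum_{i\geqslant1}(2i+3)^2e^{-676i^2}<\frac1{100}.
\end{equation*}
Write the interpolant as $\sum_zc_ze^{-\sigma^2|x-z|^2}$. The interpolation equations give $\max|c_z|\leqslant1+\frac1{100}\max|c_z|$. At a point of $D$ at distance $h$ from $\chi$, the interpolant is therefore at most $1/99$. But $g>0.9$ and $m_0<0.1$.

(iii) The discs of radius $\mathcal{O}(2^{-k/2})$ about the points of $\chi^{(k)}$ cover the boundary circle.
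\end{proof}

\subsection{A lower bound for all deterministic methods}

The failure in (iii) cannot be repaired by a better model or a better choice of samples.

\begin{prop}\label{prop:lower}
There is $c>0$ with the following property. For every small $\epsilon$ there is a family of logarithmic time contractible problems with the above $\Omega,\rho,p,q$ on which any deterministic method that outputs a set $D$ with
\begin{equation*}
X^*\subseteq D\subseteq\{x\in\Omega:f(x)-f^*<\epsilon\}
\end{equation*}
needs at least $c\,\epsilon^{-1/3}$ evaluations in the worst case. This holds even if the method is told $f^*$ and all the percentiles. As $\epsilon\to0$, the quantities $m_0$, $\|\hat f\|_{L_1}$ and $\|\hat f\|_{L_2}$ tend to those of $g$, so the original $s$ and $N$ stay bounded.
\end{prop}
\begin{proof}
Fix a smooth radial function $\psi$ supported in the open unit disc, with $0\leqslant\psi\leqslant1=\psi(0)$. For a small constant $\eta>0$, define $r$ by $\epsilon=\eta r^3$ and put
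\begin{equation*}
f_z(x)=g(x)+\epsilon\,\psi\big((x-z)/r\big),\qquad|z|=\tfrac12.
\end{equation*}
For small $r$ all $f_z$ have minimum $g^*$, and by rotation they have the same percentiles.

We first check that they are contractible. Since $\hat\psi$ decays rapidly, the Fourier transform of the bump has $L_1$ and $L_2$ norms $\mathcal{O}(\eta R^{-3})$ and $\mathcal{O}(\eta R^{-4})$ on $\{|t|>R\}$, uniformly in $r$. For $R\geqslant1$ the tails \eqref{eq:gtail} therefore change by factors $1+\mathcal{O}(\eta)$. Fix $\eta$ so small that their successive ratios stay below $\theta$. The full norms and $m_0$ change by $\mathcal{O}(\epsilon)$. The gradient of the bump is $\mathcal{O}(r^2)$, so for small $r$ it creates no critical point. Finally, $f_z\geqslant g$, with equality outside a sector that occupies a fraction at most $r$ of $\Omega$. For $k\geqslant1$, the value of $m_k$ for $f_z$ thus lies between $G(2^{-k})$ and $G(2^{-k}/(1-r))=(1+\mathcal{O}(r))G(2^{-k})$. By \eqref{eq:gratio}, Assumption~\ref{a2} holds with $l=1$ for small $r$.

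Now take $H=\lfloor1/r\rfloor$ equally spaced points $z$ on the circle. Their distances are at least $\sin(\pi/H)\geqslant2r$, so the bumps have disjoint supports. Suppose that a method uses at most $H-2$ evaluations on each $f_z$. Answer its queries, up to that number, with the values of $g$. Two of the supports, say those at $z$ and $z'$, contain no query. The run is then the same as on $f_z$ and on $f_{z'}$, and gives the same output $D$ for both. Since $z$ minimizes $f_{z'}$, we have $z\in D$. But $f_z(z)-f_z^*=\epsilon$, a contradiction. So at least $H-1$ evaluations are needed.
\end{proof}

\section{Conclusions}\label{s6}

The complexity bounds for contraction methods rest on one estimate. Interpolation at a bounded number of Fekete points has error $\mathcal{O}(\theta^j)$ on any compact set of diameter $\mathcal{O}(2^{-j/n})$, whatever its shape. Temperedness turns this into linear convergence, and a packing argument gives the polynomial bound with no further hypothesis. The logarithmic bound also requires the sublevel sets to have bounded covering numbers at the sampling scale, which small volume alone does not guarantee.

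\end{document}
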